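# A SHARP $\kappa^{7/8}$ BOUND FOR THE KHOBOTOV AND PEYVAND LINE SEARCH TESTS ON EQUALITY-CONSTRAINED QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peyvand's line search test allows the second step of the extragradient method to exceed the first, and it reduces to Khobotov's test when the two are equal. We determine how fast the double-projection method can be under this test on strongly convex quadratic programs with linear equality constraints and condition number $\kappa$. On one such program, of dimension $O(\log^2\kappa)$, every sequence of accepted step sizes needs $\Omega(\kappa^{7/8}\log(1/\varepsilon))$ iterations to reduce the error by the factor $\varepsilon$. A new line search, which uses equal steps and no spectral bounds, needs $O(\kappa^{7/8}(\log(1/\varepsilon)+\log^2 2\kappa))$ operator evaluations on every such program. Peyvand's own algorithms have worst-case exponent at least $1$. The new method also converges for finite-dimensional Lipschitz pseudo-monotone problems. It keeps the exponent $7/8$ asymptotically at nondegenerate solutions on polyhedra, if the operator is $C^1$ there with a symmetric positive definite Jacobian.

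*Key words and phrases:* Variational inequality problem; Extragradient method; Line search; Lower complexity bound; Long steps.

*2020 Mathematics Subject Classification.* 65K15, 90C20, 90C33, 90C60.

## 1. INTRODUCTION

Let $\mathcal C$ be a nonempty closed convex subset of a Euclidean space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$. We consider the variational inequality problem

$$\text{find } x^*\in\mathcal C \text{ such that } \langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in\mathcal C. \tag{1.1}$$

The extragradient method of Korpelevich [6], written with two positive step sizes, is

$$y_n=P_{\mathcal C}(x_n-\lambda_nF(x_n)),\qquad x_{n+1}=P_{\mathcal C}(x_n-\alpha_{n+1}F(y_n)). \tag{1.2}$$

When no Lipschitz constant is available, the steps are found by trial. Peyvand [9] fixes $\sigma\in(0,1)$ and accepts a pair of steps if

$$\|\alpha_{n+1}F(y_n)-\lambda_nF(x_n)\|\le\sigma\|y_n-x_n\|. \tag{1.3}$$

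We call such a pair *admissible*. For $\alpha_{n+1}=\lambda_n$ this is the classical test of Khobotov [5]. A two-step test of similar form appears in Malitsky [8].

The algorithms in [9] take the largest admissible second step, subject to a cap, in order to converge faster. The evidence given there is numerical. We ask how much speed *any* choice of admissible steps can provide.

For $\mu$-strongly monotone, $L$-Lipschitz operators, the standard guarantee is $O(\kappa\log(1/\varepsilon))$ iterations, where $\kappa=L/\mu$. See [11] for fixed steps and [13] for a recent analysis that includes a line search. For general nonsymmetric operators, no first-order method improves this order [2]. We therefore study the class in which an improvement is most plausible.

**Definition 1.1.** Problem (1.1) belongs to $\mathcal Q(\mu,L)$ if $\mathcal C$ is an affine subspace and $F(x)=Ax+b$, where $A$ is symmetric and $0<\mu I\preceq A\preceq LI$.

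These are the strongly convex quadratic programs with equality constraints. Without a test such as (1.3), long steps are known to help.

- Gradient descent with Chebyshev steps has exponent $1/2$ on quadratics [14], and so does gradient descent with suitable random steps [1]. Unknown constants are treated in [4, 15], and a lower bound for general smooth convex functions is given in [7].
- The closest work is that of Wu, Zheng, Cai and Luo [12]. They accelerate the extragradient method on unconstrained biaffine games by prescribed power-law steps, with $L$ known, and prove a nearly matching lower bound for equal steps. Their steps need not pass any test.

From [12] we take the use of power laws, for both the steps and the hard spectrum, and their analysis through a Mellin integral. We know of no earlier result that gives an exponent below $1$ under (1.3), or that determines the best exponent under it.

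Our results are as follows.

1. There is a problem in $\mathcal Q(\mu,L)$ on which all admissible sequences need $\Omega(\kappa^{7/8}\log(1/\varepsilon))$ iterations (Theorem 3.2). The steps may be chosen with full knowledge of the problem, their ratio is unrestricted, and rejected trials are not counted.
2. A line search with equal steps attains this bound on $\mathcal Q(\mu,L)$, apart from an additive term independent of $\varepsilon$ (Theorem 4.4). It knows neither $\mu$ nor $L$, and its rejected trials are counted.
3. The same method converges for Lipschitz pseudo-monotone problems. It has the same asymptotic rate on polyhedra, under nondegeneracy and with a continuous Jacobian that is symmetric positive definite at the solution (Theorem 4.5).
4. The two algorithms of [9] have exponent at least $1$ on $\mathcal Q(\mu,L)$ (Example 5.1). Without constraints, larger admissible second steps do lower the best exponent (Example 5.2). By results 1 and 2, this advantage disappears under equality constraints.

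The number $7/8$ has two sources. The components of $F$ normal to $\mathcal C$ do not affect the iterates, but the test sees them. They can force the two steps to be almost equal and at most of order $\sqrt\kappa/L$. Also, a stable sequence of equal steps bounded by $\Lambda/L$ has average step at most of order $\Lambda^{1/4}/L$.

Section 2 collects basic facts, and Section 3 proves the lower bound. Section 4 presents and analyzes the new method. Section 5 contains the two comparisons, and Section 6 concludes.

## 2. PRELIMINARIES

We write one iteration as $x\mapsto y\mapsto x^+$, with steps $(\lambda,\alpha)$ and ratio $r=\alpha/\lambda$. Recall that $F$ is *pseudo-monotone* on $\mathcal C$ if $\langle F(u),v-u\rangle\ge0$ implies $\langle F(v),v-u\rangle\ge0$ for $u,v\in\mathcal C$. The first lemma is [9, Lemma 3.4], stated for arbitrary admissible steps.

**Lemma 2.1.** *Let $F$ be pseudo-monotone on $\mathcal C$ and let $x^*$ solve (1.1). Every admissible iteration satisfies*

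$$\|x^+-x^*\|^2\le\|x-x^*\|^2-(1-\sigma^2)\|x-y\|^2 .$$

*Proof.* The variational inequalities of the two projections, together with $\langle F(y),y-x^*\rangle\ge0$, give

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-y\|^2-\|x^+-y\|^2+2\langle\lambda F(x)-\alpha F(y),x^+-y\rangle .$$

By (1.3), the last term is at most $\sigma^2\|x-y\|^2+\|x^+-y\|^2$. ∎

For a problem in $\mathcal Q(\mu,L)$, write $\mathcal C=x^*+V$ and $B=P_VA|_V$. Then $B$ is symmetric with spectrum in $[\mu,L]$. For $x\in\mathcal C$ put $g=P_VF(x)=B(x-x^*)$. Define

$$q_r(t)=1-rt(1-t).$$

**Lemma 2.2.** *On $\mathcal Q(\mu,L)$ we have $y=x-\lambda g$ and $x^+-x^*=q_r(\lambda B)(x-x^*)$. If $x\ne x^*$ and the iteration is admissible, then $\lambda\langle Bg,g\rangle<\|g\|^2$. In particular, $\lambda\mu<1$.*

*Proof.* The formulas hold because $P_{\mathcal C}$ is affine. Projecting the vector in (1.3) onto $V$ gives $\|r(g-\lambda Bg)-g\|\le\sigma\|g\|$. Hence $r\langle g-\lambda Bg,g\rangle\ge(1-\sigma)\|g\|^2>0$. ∎

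For $0<r\le2$ we have $q_r\ge1/2$, and we set $\ell_r=\log q_r$. This function decreases on $[0,\frac12]$ and increases on $[\frac12,\infty)$. It is nonpositive on $[0,1]$ and nonnegative on $[1,\infty)$. Moreover,

$$-2rt\le\ell_r(t)\le-rt(1-t)\qquad(t\ge0). \tag{2.1}$$

**Lemma 2.3.** *Let $0<r\le2$ and $\vartheta_r=\arccos(-\sqrt r/2)$. For $0<\operatorname{Re}s<1$,*

$$I_r(s):=\int_0^\infty\ell_r(t)\,t^{-s-1}dt=\frac{2\pi r^{s/2}\cos(s\vartheta_r)}{s\sin\pi s}.$$

*Proof.* We have $q_r(t)=(1+zt)(1+\bar zt)$ with $z=\sqrt r\,e^{i\vartheta_r}$. Apply to each factor the classical formula

$$\int_0^\infty\log(1+zt)\,t^{-s-1}dt=\frac{\pi z^s}{s\sin\pi s},\qquad|\arg z|<\pi .$$

For $z>0$ it follows from Euler's beta integral after integration by parts, and it extends analytically in $z$. ∎

Thus $I_r$ vanishes at

$$\rho(r)=\frac{\pi}{2\vartheta_r}.$$

The function $\rho$ is strictly decreasing, with $\rho(1)=3/4$ and $\rho(2)=2/3$.

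## 3. THE LOWER BOUND

In this section $K$ denotes absolute positive constants, which may change from line to line. We first construct a small spectrum on which no bounded step makes much progress in the geometric mean.

**Lemma 3.1.** *Let $\Lambda\ge4$ and $0<m\le1/(2\Lambda)$. There are $d\le K\log^2\Lambda$ points $b_i\in[m,1]$ and weights $\omega_i>0$ with sum $1$ such that*

$$\sum_{i=1}^d\omega_i\,\ell_r(\lambda b_i)\ge-Km\Lambda^{1/4}\qquad\text{for all }0<\lambda\le\Lambda,\ 0<r\le1 .$$

*Proof.* Put $h=1/\log\Lambda<1$, $a_j=e^{jh}$ and $w_j=ha_j^{-3/4}$ for $j\in\mathbb Z$. We estimate the sum over this infinite grid and then replace each tail by one point.

The smooth function $u\mapsto e^{-3u/4}\ell_r(e^u)$ decays exponentially in both directions. Its Fourier transform is $I_r(s)$ with $s=\frac34+i\xi$. Since $\vartheta_r\le2\pi/3$, we have $I_r(\frac34)\ge0$ and $|\cos(s\vartheta_r)|\le e^{2\pi|\xi|/3}$. Also $|\sin\pi s|^2=\frac12\cosh2\pi\xi$. Lemma 2.3 therefore gives $|I_r(s)|\le17e^{-|\xi|}$. By Poisson summation,

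$$\sum_{j\in\mathbb Z}w_j\ell_r(\lambda a_j)=\lambda^{3/4}\sum_{k\in\mathbb Z}I_r\Big(\frac34+\frac{2\pi ik}h\Big)\lambda^{2\pi ik/h}\ge-34\Lambda^{3/4}\sum_{k\ge1}\Lambda^{-2\pi k}\ge-1. \tag{3.1}$$

For the upper tail, note that $\frac12(1+rt^2)\le q_r(t)\le1+rt^2$ when $r\le1$ and $t\ge0$. Thus $q_r(\lambda a)\le2a^2q_r(\lambda)$ for $a\ge1$. With $W_+=\sum_{j\ge0}w_j$, it follows that

$$\sum_{j\ge0}w_j\ell_r(\lambda a_j)\le W_+\ell_r(\lambda)+\sum_{j\ge0}he^{-3jh/4}(\log2+2jh)\le W_+\ell_r(\lambda)+K. \tag{3.2}$$

For the lower tail, let $J=\lceil\log\Lambda\,\log2\Lambda\rceil$. Then $1/(6\Lambda)\le a_{-J}\le1/(2\Lambda)<a_{-J+1}$, and

$$\sum_{j\le-J}w_ja_j=\frac{h\,a_{-J}^{1/4}}{1-e^{-h/4}}\ge4(6\Lambda)^{-1/4}\ge2\Lambda^{-1/4}.$$

Put $W_-=1/(2m\Lambda^{1/4})$. Since $\lambda a_j\le\frac12$ for $j\le-J$, the two inequalities in (2.1) give

$$\sum_{j\le-J}w_j\ell_r(\lambda a_j)\le-r\lambda\Lambda^{-1/4}\le W_-\ell_r(\lambda m). \tag{3.3}$$

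Combining (3.1)–(3.3), we obtain

$$W_-\ell_r(\lambda m)+\sum_{-J<j<0}w_j\ell_r(\lambda a_j)+W_+\ell_r(\lambda)\ge-K .$$

These $J+1$ points and weights do not depend on $\lambda$ or $r$. Dividing by the total weight, which is at least $W_-$, proves the lemma. ∎

We now add constraints that confine every admissible step to essentially the range covered by Lemma 3.1.

**Theorem 3.2.** *For every $\kappa\ge108$ there are a problem in $\mathcal Q(\mu,L)$, with $L/\mu=\kappa$ and $\dim\mathcal H\le K\log^2\kappa$, and a point $x_0\in\mathcal C\setminus\{x^*\}$ with the following property. For every $\sigma\in(0,1)$, every sequence satisfying (1.2) and (1.3) obeys*

$$\|x_N-x^*\|\ge\exp\big(-KN\kappa^{-7/8}\big)\,\|x_0-x^*\|\qquad\text{for all }N\ge0 .$$

*Proof.* Let $m=3/\kappa\le1/36$ and $\Lambda=3/\sqrt m$. Then $m\le1/(2\Lambda)$, so Lemma 3.1 provides points $b_i$ and weights $\omega_i$. Put $B=\operatorname{diag}(b_i)$ and

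$$\mathcal H=\mathbb R^d\times\mathbb R^d\times\mathbb R,\qquad\mathcal C=\mathbb R^d\times\{0\}\times\{0\},$$

$$F(u,v,w)=\Big(Bu+\frac{\sqrt m}2\,v,\ \ \frac{\sqrt m}2\,u+v,\ \ w+\frac1m\Big).$$

The linear part is symmetric. Since $\sqrt m\,|\langle u,v\rangle|\le\frac m2\|u\|^2+\frac12\|v\|^2$, the problem belongs to $\mathcal Q(\frac m2,\frac32)$. Its solution is $x^*=0$. Take $x_0=(u_0,0,0)$ with $u_0=(\sqrt{\omega_i})_i$, so that $\|x_0\|=1$.

Consider an admissible iteration from $x=(u,0,0)$ with $0<\|u\|\le1$. Then $g=Bu$ satisfies $0<\|g\|\le1$, and $y=(u-\lambda g,0,0)$. Dividing (1.3) by $\lambda$ gives $\|rF(y)-F(x)\|\le\|g\|$. The third and second components yield

$$|r-1|\le m\|g\|\le m,\qquad\frac{\sqrt m}2\,\|(r-1)u-r\lambda g\|\le\|g\| .$$

Consequently $r\lambda\le2/\sqrt m+m$, and so $\lambda\le\Lambda$.

If $r\le1$, Lemma 3.1 applies directly. If $1<r\le1+m$, then $q_1\ge3/4$ gives

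$$q_r(t)\ge q_1(t)-m/4\ge(1-m/3)\,q_1(t)\ge e^{-m}q_1(t).$$

In both cases,

$$\sum_i\omega_i\ell_r(\lambda b_i)\ge-Km\Lambda^{1/4}-m\ge-K\kappa^{-7/8}. \tag{3.4}$$

The next iterate is nonzero because $q_r>0$, and it has norm at most $1$ by Lemma 2.1. Hence (3.4) holds at every iteration. With $r_n=\alpha_{n+1}/\lambda_n$, Lemma 2.2 and Jensen's inequality give

$$\log\|x_N\|=\frac12\log\sum_i\omega_i\prod_{n<N}q_{r_n}(\lambda_nb_i)^2\ge\sum_{n<N}\sum_i\omega_i\ell_{r_n}(\lambda_nb_i)\ge-KN\kappa^{-7/8}.\qquad∎$$

## 4. THE PROPOSED METHOD AND CONVERGENCE ANALYSIS

The method follows a fixed list of step multipliers and returns to the start of the list after each rejection. The main point of the analysis is that a rejection shows that the preceding accepted steps have made enough progress.

Fix $r\in[1,2)$. Put $\rho=\rho(r)$ and $p=1/\rho\in[\frac43,\frac32)$. The *block of order $j$* is the nondecreasing list of $13j-1$ numbers

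$$\underbrace{\tfrac12,\dots,\tfrac12}_{12j\text{ times}},\qquad\text{followed by}\quad\tfrac12(j/k)^p\quad\text{for }k=j,j-1,\dots,2 .$$

The second part is empty when $j=1$. Let $s_1,s_2,\dots$ be the concatenation of the blocks of orders $1,2,4,8,\dots$.

---

**Algorithm A**

**Initialization:** Choose $\sigma\in(0,1)$, $\tau=\tau_0>0$ and $x=x_0\in\mathcal C$. Take $r=1$; if $\mathcal C=\mathcal H$, any $r\in[1,1+\sigma)$ is allowed. Set $\eta=(1+\sigma-r)/r$, $\delta=\eta/5$ and $k=1$.

**Step 1.** Set $\lambda=\tau s_k$ and $y=P_{\mathcal C}(x-\lambda F(x))$. If $y=x$, stop, since $x$ is a solution.

**Step 2.** If $(\lambda,r\lambda)$ is admissible, set $x:=P_{\mathcal C}(x-r\lambda F(y))$ and $k:=k+1$, and go to Step 1.

**Step 3.** Otherwise keep $x$ and compute $z=P_{\mathcal C}(x-\lambda F(y))$. Keep $\tau$ if $k\ge2$ and

$$\tau\|F(z)-F(y)\|\le\delta\|z-y\|. \tag{4.1}$$

In all other cases halve $\tau$. Set $k:=1$ and go to Step 1.

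---

A *trial* is one pass through these steps. It costs at most two projections and two new evaluations of $F$. An *epoch* consists of the trials from $k=1$ up to and including the next rejection. An epoch is *regular* if it ends without halving $\tau$. In this section $c$ and $K$ denote positive constants depending only on $\sigma$ and $r$.

**Remark 4.1.** (i) We shall assume $\tau_0L\ge1$, where $L$ is a Lipschitz constant of $F$ on $\mathcal C$. This requires no knowledge of $L$. Much as in [9, Section 4], one may take $\tau_0=\|\hat x-x_0\|/\|F(\hat x)-F(x_0)\|$ for any $\hat x\in\mathcal C$ with $F(\hat x)\ne F(x_0)$. On $\mathcal Q(\mu,L)$ this gives $1\le\tau_0L\le\kappa$.

(ii) The difference quotient in (4.1) is also used by Shen and Kılınç-Karzan [10], who compare it with the current step. Here it is compared only with the base step $\tau$.

The first lemma describes the list of multipliers.

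**Lemma 4.1.** *For each $N\ge1$ there is $T_N\ge1$ such that*

$$N+1\le52\,T_N^{\rho},\qquad s_{N+1}\le T_N/2,\qquad\max_{k\le N}s_k\ge T_N/6, \tag{4.2}$$

*and the polynomial $\Pi_N(a)=\prod_{k\le N}q_r(s_ka)$ satisfies*

$$\Pi_N(a)^{-2}\ge1+\tfrac16\min\{1,T_Na\}\qquad(0<a\le1). \tag{4.3}$$

*Proof.* Fix $a\in(0,1]$, and let $\Sigma_j$ be the sum of $\ell_r(sa)$ over the multipliers $s$ in the block of order $j$. We claim that

$$\Sigma_j\le-\tfrac1{12}\min\{1,j^pa\}. \tag{4.4}$$

Put $t=j^pa/2$ and $G(u)=\ell_r(tu^{-p})$. By (2.1),

$$-\sum_{k>j}G(k)\le\frac{2rt\,j^{1-p}}{p-1}\le3raj\le-12j\,\ell_r(a/2).$$

Hence $\Sigma_j=12j\,\ell_r(a/2)+\sum_{k=2}^jG(k)\le\sum_{k\ge2}G(k)$.

If $t\le\frac12$, all terms of the last sum are nonpositive, and $G(2)\le-2^{-p-1}t\le-t/6$. This gives (4.4).

Let $t>\frac12$. The function $G$ first decreases to a minimum, which is at least $-\log2$, and then increases to $0$. Its total upward variation is therefore at most $\log2$. Comparing $G(k)$ with $\int_{k-1}^kG$ gives

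$$\sum_{k\ge2}G(k)\le\int_1^\infty G(u)\,du+\log2 .$$

For every $v>0$, a change of variables shows that $\int_0^\infty\ell_r(vu^{-p})\,du=\rho v^\rho I_r(\rho)=0$. We use this identity for $v=t$ and $v=\frac12$, together with the monotonicity of $\ell_r$ on $[\frac12,\infty)$ and (2.1):

$$\begin{aligned}\int_1^\infty G(u)\,du&=-\int_0^1\ell_r(tu^{-p})\,du\le-\int_0^1\ell_r(\tfrac12u^{-p})\,du\\&=\int_1^\infty\ell_r(\tfrac12u^{-p})\,du\le-\frac1{2(p-1)}+\frac1{4(2p-1)}\le-\frac{17}{20}.\end{aligned}$$

Since $\log2-\frac{17}{20}<-\frac1{12}$, the claim (4.4) follows.

The multipliers in a block are nondecreasing, so the terms $\ell_r(sa)$ are first nonpositive and then nonnegative. By (4.4), every initial segment of a block therefore has a nonpositive sum.

If $N\ge12$, let $j$ be the order of the last block completed by $s_1,\dots,s_N$. If $N<12$, let $j=1$. Set $T_N=j^p$. Then $\log\Pi_N(a)\le-\frac1{12}\min\{1,T_Na\}$; for $N<12$ this follows from $\ell_r(a/2)\le-a/4$. This proves (4.3).

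Finally, $s_{N+1}$ lies in a block of order at most $2j$. These blocks have fewer than $52j$ entries in total, each at most $j^p/2$. The largest of $s_1,\dots,s_N$ is at least $\frac12(j/2)^p\ge j^p/6$. This proves (4.2). ∎

**Lemma 4.2.** *Let $F$ be $L$-Lipschitz on $\mathcal C$ and let $\tau_0L\ge1$. Then $\tau L\ge\delta/2$ throughout, and $\tau$ is halved at most $\log_2(2\tau_0L/\delta)$ times.*

*Proof.* It suffices to show that $\tau$ is not halved when $\tau L\le\delta$. In that case (4.1) holds, and the trial with $k=1$ has $\lambda L\le\eta$. If $r=1$, then $\eta=\sigma$ and this trial is accepted. If $\mathcal C=\mathcal H$, it is accepted because

$$\|rF(y)-F(x)\|\le(r-1+r\lambda L)\|F(x)\|\le\sigma\|F(x)\|.\qquad∎$$

On $\mathcal Q(\mu,L)$ we treat two cases together.

- **Case I:** $r=1$ and $\mathcal C$ is any affine subspace. Set $\nu=1$ and $\gamma=7/8$.
- **Case II:** $\mathcal C=\mathcal H$ and $1\le r<1+\sigma$. Set $\nu=2$ and $\gamma=\rho(r)$.

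In both cases $\rho\le\gamma$. We measure progress by

$$\Phi(x)=\langle B^{\nu+2}(x-x^*),x-x^*\rangle=\langle B^\nu g,g\rangle .$$

**Lemma 4.3.** *In Case I or II, suppose that a regular epoch with $\tau L\ge\delta/2$ leads from $x'\ne x^*$ to $x$ and has $N$ accepted trials. Then*

$$\Phi(x)\le\exp\big(-c(N+1)\kappa^{-\gamma}\big)\,\Phi(x').$$

*This remains true if the last trial satisfies (1.3) with equality and is treated as a rejection.*

*Proof.* Regularity gives $N\ge1$. Put $\Theta=\tau T_N$ and $X=L\Theta$. By (4.2) and Lemma 2.2, the rejected step $\lambda=\tau s_{N+1}$ and the length of the epoch satisfy

$$\lambda\le\Theta/2,\qquad X\le6\kappa,\qquad N+1\le KX^\rho. \tag{4.5}$$

Let $b_i$ be the eigenvalues of $B$, and let $g_i$ be the coordinates of $g=B(x-x^*)$ in an orthonormal eigenbasis. Write

$$\Phi=\Phi(x)=\sum_ib_i^\nu g_i^2,\qquad E=\sum_i\min\{1,\Theta b_i\}\,b_i^\nu g_i^2,\qquad U=\sum_{\tau b_i>1}b_i^\nu g_i^2 .$$

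The corresponding coordinates at $x'$ are $g_i/\Pi_N(\tau b_i)$. Discarding the terms with $\tau b_i>1$ and applying (4.3) to the others gives

$$\Phi(x')\ge\Phi+\tfrac16E-\tfrac76U. \tag{4.6}$$

*The rejection makes $E$ large.* In Case I it means that $\lambda\|Ag\|\ge\sigma\|g\|$, and we have $\|Ag\|^2\le L\langle Ag,g\rangle=L\Phi$. In Case II it means that $\|(r-1)g-r\lambda Bg\|\ge\sigma\|g\|$, whence $\lambda\|Bg\|\ge\eta\|g\|$. By (4.5), in both cases $\Phi\ge4\bar b^{\,\nu}\|g\|^2$, where

$$\bar b=\frac{\sigma^2}{L\Theta^2}\ \text{ in Case I},\qquad\bar b=\frac\eta\Theta\ \text{ in Case II}.$$

The eigenvalues below $\bar b$ thus contribute at most a quarter of $\Phi$. All eigenvalues are at least $\mu$, so

$$E\ge\tfrac34D\,\Phi,\qquad\text{where }D=\min\{1,\Theta\max\{\mu,\bar b\}\}. \tag{4.7}$$

*Regularity makes $U$ small.* In Step 3 we have $z-y=\lambda^2Bg$. Hence (4.1) implies $\tau\|B^2g\|\le\tau\|ABg\|\le\delta\|Bg\|$, and

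$$\sum_{\tau b_i>1}b_i^2g_i^2\le\tau^2\|B^2g\|^2\le\delta^2\|Bg\|^2 .$$

In Case I, since $\Theta\ge\tau$, this gives

$$U\le\delta^2\tau\|Bg\|^2,\qquad E\ge\tau\sum_{\tau b_i\le1}b_i^2g_i^2\ge(1-\delta^2)\tau\|Bg\|^2 .$$

In Case II it gives $U\le\delta^2\Phi$, while $E\ge\frac34\eta\Phi$ by (4.7). As $\delta=\eta/5$ and $\eta<1$, both cases yield $U\le E/14$. Now (4.6) and (4.7) show that

$$\Phi(x')\ge(1+D/16)\,\Phi\ge e^{D/32}\,\Phi .$$

*Progress is proportional to length.* In Case I,

$$\Theta\max\{\mu,\bar b\}=\max\Big\{\frac X\kappa,\frac{\sigma^2}X\Big\}\ge\Big(\frac X\kappa\Big)^{7/8}\Big(\frac{\sigma^2}X\Big)^{1/8}=\sigma^{1/4}X^{3/4}\kappa^{-7/8},$$

and also $1\ge(X/6\kappa)^{3/4}\ge\frac14X^{3/4}\kappa^{-7/8}$. In Case II, $D\ge\eta\ge\eta(X/6\kappa)^\rho$. So $D\ge cX^\rho\kappa^{-\gamma}$ in both cases, and (4.5) completes the proof. ∎

We can now show that Theorem 3.2 is sharp.

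**Theorem 4.4.** *Apply Algorithm A, with $\tau_0L\ge1$, to a problem in $\mathcal Q(\mu,L)$. Let $\gamma=7/8$ in Case I and $\gamma=\rho(r)$ in Case II. For every $\varepsilon\in(0,1)$, the current point satisfies $\|x-x^*\|\le\varepsilon\|x_0-x^*\|$ after at most*

$$K\kappa^\gamma\big(\log(1/\varepsilon)+\log(2\kappa)\log(2\tau_0L)\big)$$

*trials. The constant $K$ depends only on $\sigma$ and $r$.*

*Proof.* We may assume $x_0\ne x^*$. Since $q_r>0$, no iterate equals $x^*$. By (4.2) and Lemmas 2.2 and 4.2, every epoch has at most $K\kappa^\rho$ trials.

Let $R=1+\log_2(2\tau_0L/\delta)$ and consider the first $M$ trials. At most $RK\kappa^\rho$ of them belong to irregular epochs or to an unfinished last epoch. These trials do not increase the error, by Lemma 2.1.

The other trials form at most $R$ runs of consecutive regular epochs. We have

$$\mu^{\nu+2}\|x-x^*\|^2\le\Phi(x)\le L^{\nu+2}\|x-x^*\|^2 .$$

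By Lemma 4.3, a run of $M'$ trials therefore multiplies the error by at most $\kappa^2\exp(-cM'\kappa^{-\gamma})$. Since $\rho\le\gamma$, after $M$ trials

$$\|x-x^*\|\le(K\kappa^2)^R\exp(-cM\kappa^{-\gamma})\,\|x_0-x^*\| .$$

Solving for $M$ gives the result. ∎

Because every accepted step satisfies (1.3), the method can also be used on nonlinear problems. Below, $N_{\mathcal C}$ is the normal cone and $\operatorname{ri}$ is the relative interior.

**Theorem 4.5.** *Let $F$ be pseudo-monotone and $L$-Lipschitz on $\mathcal C$, and suppose that (1.1) has a solution. Run Algorithm A with $r=1$ and $\tau_0L\ge1$, and assume that it does not stop. Let $x^{[M]}$ be the current point after $M$ trials.*

*(i) The sequence $x^{[M]}$ converges to a solution $x^*$.*

*(ii) Suppose also that $\mathcal C$ is a polyhedron and $-F(x^*)\in\operatorname{ri}N_{\mathcal C}(x^*)$. Let $F$ be $C^1$ near $x^*$, with $A=F'(x^*)$ symmetric and $0<\mu I\preceq A\preceq LI$. Then*

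$$\limsup_{M\to\infty}\|x^{[M]}-x^*\|^{1/M}\le\exp(-c\kappa^{-7/8}),$$

*where $c>0$ depends only on $\sigma$.*

*Proof.* (i) By Lemma 4.2, $\tau$ is eventually constant. From then on every epoch begins with an accepted trial. Hence there are infinitely many accepted iterations $(x_n,y_n)$, and their steps satisfy $\lambda_n\ge\delta/(4L)$.

By Lemma 2.1, $\{x_n\}$ is bounded and $x_n-y_n\to0$. For each $u\in\mathcal C$,

$$\langle F(x_n),u-y_n\rangle\ge\lambda_n^{-1}\langle x_n-y_n,u-y_n\rangle\to0 .$$

Any cluster point $x^*$ is therefore a solution. Since $\|x_n-x^*\|$ is nonincreasing, the whole sequence converges to $x^*$.

(ii) For large $n$ we have $\|F(y_n)-F(x_n)\|\ge\frac\mu2\|y_n-x_n\|$, so (1.3) gives $\lambda_n\le2/\mu$. The multipliers $s_k$ are unbounded. It follows that all epochs are finite and have bounded length. In particular, only finitely many values of $\lambda$ are ever tried.

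We next use the standard identification of the active face [3]. Let $V=N_{\mathcal C}(x^*)^\perp$. For $w\in\operatorname{ri}N_{\mathcal C}(x^*)$ and small $\xi$,

$$P_{\mathcal C}(x^*+w+\xi)=x^*+P_V\xi .$$

Indeed, the point on the right is feasible and has the same active constraints as $x^*$, so its normal cone contains $w+P_{V^\perp}\xi$. Apply this with the finitely many vectors $w=-\lambda F(x^*)$. Eventually every projection in the algorithm agrees with the projection onto $x^*+V$, and all iterates lie in that affine subspace.

Define $\Phi$ as in Case I for the affine problem with set $x^*+V$ and operator $F(x^*)+A(x-x^*)$. Let $c_0$ be the constant of Lemma 4.3. We claim that all late epochs satisfy the conclusion of that lemma with $c_0/2$ in place of $c_0$.

If not, infinitely many regular epochs of one fixed length violate it. In each of them, subtract $x^*$ from all points and divide by the distance from the starting point to $x^*$. Along a subsequence, the rescaled starting points converge to a unit vector of $V$.

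The updates involve only $P_VF$, which vanishes at $x^*$. Since $r=1$, the tests (1.3) and (4.1) involve only differences of values of $F$. By differentiability, the rescaled epochs converge to a regular epoch of the affine problem, translated by $-x^*$, except that its last trial may satisfy (1.3) with equality. This limit violates Lemma 4.3, which proves the claim.

Finally, $\Phi^{1/2}$ is a norm of $x-x^*\in V$, and the epochs have bounded length. The asserted rate follows. ∎

## 5. COMPARISON EXAMPLES

**Example 5.1 (The algorithms of [9]).** In those algorithms $\lambda_n=\beta_n\alpha_n$ with $\beta_n\le1$, so $\lambda_n\le\alpha_n$. We show that this restriction rules out any exponent below $1$, whatever the parameters are. Given $\kappa\ge12$ and $N\ge1$, take

$$F(u,v,w)=(u/\kappa,\ v,\ w+2N),\qquad\mathcal C=\{w=0\}\subset\mathbb R^3,\qquad x_0=(1,1,0).$$

This problem belongs to $\mathcal Q(1/\kappa,1)$ and has solution $0$. Lemma 2.2 gives $\lambda_0\le2$. By Lemma 2.1, $\|x_n\|\le\sqrt2$, so the third component of (1.3) gives $|\alpha_{n+1}/\lambda_n-1|\le1/N$. Hence

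$$\alpha_{n+1}\le2(1+1/N)^N<6\qquad(n<N).$$

Each of the first $N$ iterations multiplies the first coordinate by at least $1-6/\kappa$. Therefore

$$\|x_N-x^*\|\ge2^{-1/2}e^{-12N/\kappa}\,\|x_0-x^*\| .$$

The half-space used in [9, Algorithm 2] is $\{w\ge0\}$ here, and the point projected onto it has $w<0$. Both algorithms of [9] thus produce the same iterates. Their worst-case complexity on this class is $\Omega(\kappa\log(1/\varepsilon))$ for $\varepsilon\le1/2$.

**Example 5.2 (A larger second step without constraints).** Let $\kappa\ge8$ and apply Lemma 3.1 with $m=1/\kappa$ and $\Lambda=\kappa/2$. Its conclusion then holds for all $\lambda>0$, because $\Lambda b_i\ge\frac12$ and $\ell_r$ increases on $[\frac12,\infty)$.

Take $\mathcal C=\mathbb R^d$, $F(x)=\operatorname{diag}(b_i)\,x$ and $x_0=(\sqrt{\omega_i})_i$. By Jensen's inequality, as in Theorem 3.2, every sequence (1.2) with $\alpha_{n+1}\le\lambda_n$ satisfies

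$$\|x_N-x^*\|\ge\exp(-KN\kappa^{-3/4})\,\|x_0-x^*\|,$$

where $K$ is absolute. In contrast, Algorithm A with $1<r<1+\sigma$ has exponent $\rho(r)<3/4$ on all unconstrained problems in $\mathcal Q(\mu,L)$. For the value $\sigma=0.7$ used in [9], the choice $r=1.69$ gives $\rho(r)<0.69$. So, without constraints, Peyvand's test permits polynomially faster convergence than Khobotov's.

## 6. CONCLUSION

On strongly convex quadratic programs with equality constraints, the best worst-case exponent of the double-projection method is $7/8$, under Khobotov's test and under Peyvand's. A line search attains it without knowing the spectrum.

The obstruction lies in the test. Replacing $F$ by $P_VF$ leaves the iteration (1.2) unchanged but removes the normal components from (1.3). Case II of Theorem 4.4, applied inside $\mathcal C$, then gives an exponent of at most $3/4$.

We have not determined the best exponent for unconstrained problems with arbitrary admissible ratios, or for the half-space variant with arbitrary admissible steps. For quadratic objectives on general convex sets, Theorem 3.2 still gives a worst-case lower bound, but we do not have a matching global upper bound.
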